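# A SHORT PROOF OF THE INDEX THEOREM FOR DYNAMIC ALLOCATION IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

> We give a short proof of the Gittins index theorem for finitely many independent, non-Markovian projects in continuous time, with nonnegative rewards of finite expected discounted value and an optional retirement reward. Beyond basic martingale theory, we quote only the classical solution of a single optimal stopping problem. Pasting its martingales along a grid of retirement rewards yields an exact formula for the loss of any policy, and hence the value and all optimal strategies. The theorem as printed by El Karoui and Karatzas (1994) can fail when two projects tie. We give a counterexample, and prove that an index-type strategy is optimal exactly when it pauses each project only at running minima of its index. This condition, known from later work, always holds for the strategy they construct, and holds for every index-type strategy when there are no ties.

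*AMS subject classifications.* Primary 93E20; secondary 60G40, 90B36.

*Key words and phrases.* Multiarmed bandit, Gittins index, Snell envelope, lower envelope, time-change.

**1. Introduction.** A decision-maker divides a unit rate of effort among $d$ independent projects. Each project evolves, and pays a random reward, only while it receives effort. Rewards are discounted at a rate $\alpha>0$, and the aim is to maximize their expected total.

In *discrete time*, Gittins and Jones (1974) showed that it is optimal always to engage a project whose "index" is largest. Whittle (1980) described the index through a retirement reward and computed the value. Varaiya, Walrand and Buyukkoc (1985) and Mandelbaum (1986) removed the Markov assumption. Weber (1992) explained the result by comparing each reward with the running minimum of its index.

In *continuous time*, the general problem was formulated by Mandelbaum (1987). El Karoui and Karatzas (1994), cited below as [EK], state the index theorem as their Theorem 8.1. They differentiate optimal stopping values with respect to the retirement reward, represent these values through running minima of the index started at every time, extract a martingale, and integrate against its time-change. The value of the allocation problem requires a separate argument. El Karoui and Karatzas (1997) weakened the independence assumption.

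Three shorter proofs followed. Kaspi and Mandelbaum (1998) use excursion theory. Bank and Küchler (2007), the closest work to ours, characterize all optimal strategies; their main tool is the representation property of the index, whose general form is the theorem of Bank and El Karoui (2004). Bao, Cai and Wu (2018) redo the differentiation argument with random discount factors and combine it with excursions.

The proof given here needs no representation theorem, no differentiation in the retirement reward, no excursion theory and no stochastic integral. Their place is taken by the proof of Proposition 3.1, which consists of two displays obtained by optional sampling, followed by a summation. After that, Fubini's theorem and a deterministic inequality give the upper bound, its attainment and the case of equality together. We also do without the quasi-left-continuity and strict positivity assumptions of [EK].

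In outline, let $M_i$ be the index of project $i$, let $\underline M_i$ be its running minimum, and let $T_i(t)$ be the effort given to the project by time $t$. Write $R(T)$ for the discounted reward, and $\underline R(T)$ for the same quantity with reward rates $\alpha\underline M_i$. Then
$$
ER(T)=E\underline R(T)-\sum_{i=1}^d E\int_0^\infty \alpha e^{-\alpha t}\,\Gamma_i(T_i(t))\,d(t-T_i(t)),
$$
where $\Gamma_i\ge0$ vanishes exactly when $M_i=\underline M_i$. The strategies of *index type*, which follow the largest $\underline M_i$, maximize $\underline R$ path by path. The sum vanishes when no project is held back while its index is above its running minimum.

Theorem 8.1 of [EK] omits this second requirement and is false without it (Section 7). We prove the corrected theorem for every starting point and retirement reward. We also show that the added requirement is necessary, so that no larger class of strategies is possible, and we recover the printed statement when there are no ties.

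What we believe to be new is the direct proof of Proposition 3.1 and the economy it brings. The other ideas are borrowed:

- The identity in Proposition 3.1 is the martingale (3.9) of [EK], evaluated at a stopping time. Our slicing imitates the derivation of the Radon–Nikodym theorem from Hahn decompositions, and the bound on one slice is akin to the difference quotients in Lemma 2.3 of [EK].
- Treating delay as a decreasing discount factor goes back to Varaiya, Walrand and Buyukkoc (1985), and recurs in the later proofs cited above.
- The comparison with decreasing rewards is that of Mandelbaum, Weber and [EK]. The synchronization identity (4.5) is from El Karoui and Karatzas (1997); see also Wang (2023).
- The second requirement appears in Kaspi and Mandelbaum (1998) and in Bank and Küchler (2007), who also prove its necessity.

Sections 2 and 3 concern one project. Section 4 formulates the allocation problem and gives the pathwise bound, and Section 5 constructs a strategy that meets both requirements. The theorem is in Section 6 and the counterexample in Section 7. The Appendix contains the proofs.

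**2. Optimal stopping and the index of one project.** Let $\mathbf F=\{\mathscr F(u)\}$ be a filtration satisfying the usual conditions; $\mathscr F(0)$ need not be trivial. Let $h\ge0$ be progressively measurable, with $E\int_0^\infty e^{-\alpha u}h(u)\,du<\infty$. Stopping times may be infinite, and monotonicity is meant in the weak sense. For $m\ge0$, set
$$
V(u;m):=\operatorname*{ess\,sup}_{\rho\ge u}E\Big[\int_u^\rho e^{-\alpha(v-u)}h(v)\,dv+me^{-\alpha(\rho-u)}\,\Big|\,\mathscr F(u)\Big],
$$
the supremum being over stopping times. Put $\varphi(u;m):=e^{-\alpha u}[V(u;m)-m]\ge0$ and $\varphi(\infty;m):=0$.

We use the following classical theorem [El Karoui (1981); Karatzas and Shreve (1998), Appendix D].

*Let $Y\ge0$ be adapted and continuous on $[0,\infty]$, with $E\sup Y<\infty$. Its Snell envelope $Z(u)=\operatorname{ess\,sup}_{\rho\ge u}E[Y(\rho)\mid\mathscr F(u)]$ has a right-continuous version, which is a supermartingale on $[0,\infty]$. Stopped at $\inf\{u:Z(u)=Y(u)\}$, it is a martingale on $[0,\infty]$.*

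We apply it to $Y(u)=m+\int_0^u e^{-\alpha v}(h(v)-\alpha m)\,dv$. Then $Z-Y=\varphi(\cdot\,;m)$, and the stopping time is
$$
D(m):=\inf\{u\ge0:\varphi(u;m)=0\}.
$$
By right-continuity, $\varphi(D(m);m)=0$. For $m=0$ the process $Y$ increases, so $Z$ is a martingale throughout. The definition of $V$ gives
$$
0\le\varphi(u;a)-\varphi(u;b)\le b-a,\qquad a\le b. \tag{2.1}
$$
We choose right-continuous versions for rational $m$ and extend by continuity. Outside one null set, (2.1) and right-continuity then hold for all values of the arguments.

Independent information changes none of this. If $\mathbf F_1,\dots,\mathbf F_d$ are independent filtrations satisfying the usual conditions, and $\xi_j$ is bounded and $\mathscr F_j(\infty)$-measurable, then
$$
E\Big[\prod_j\xi_j\,\Big|\,\bigvee_j\mathscr F_j(r_j)\Big]=\prod_jE[\xi_j\mid\mathscr F_j(r_j)]. \tag{2.2}
$$
Such products span a dense subspace of $L^2(\bigvee_j\mathscr F_j(\infty))$, so $\bigvee_j\mathscr F_j(r_j)$ is right-continuous in $r$. In particular, fix a $\sigma$-field $\mathscr H$ independent of $\mathscr F(\infty)$, and let $\mathscr G(u):=\mathscr F(u)\vee\mathscr H$. The filtration $\mathbf G$ satisfies the usual conditions, and $\mathbf F$-martingales and supermartingales remain such for $\mathbf G$.

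Let $E_0$ denote conditional expectation given any fixed sub-$\sigma$-field of $\mathscr G(0)$. For $\mathbf G$-stopping times $\rho\le\rho'$, optional sampling gives
$$
E_0\int_\rho^{\rho'}e^{-\alpha u}(h(u)-\alpha m)\,du\le E_0[\varphi(\rho;m)-\varphi(\rho';m)], \tag{2.3}
$$
*with equality if $\rho'\le D(m)$ or $m=0$.*

The *Gittins index* and its *lower envelope* are the $[0,\infty]$-valued processes
$$
M(u):=\inf\{m\ge0:V(u;m)=m\},\qquad \underline M(u):=\inf_{v\le u}M(v).
$$
By (2.1), $\varphi(u;m)=0$ if and only if $M(u)\le m$. Hence $D(\cdot)$ decreases, and $\underline M(u)\le m$ if and only if $D(m')\le u$ for all $m'>m$. With $\sigma(m):=D(m+)$, this says
$$
\underline M(u)>m\iff u<\sigma(m). \tag{2.4}
$$
Thus $\underline M$ is adapted and right-continuous, and the stopping times $\sigma(m)$ are decreasing and right-continuous in $m$. Finally, let
$$
\Gamma(u):=V(u;\underline M(u))-\underline M(u)\ge0,
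$$
with $\Gamma(u):=0$ if $u$ or $\underline M(u)$ is infinite. For finite $u$, we have $\Gamma(u)=0$ if and only if $M(u)=\underline M(u)$. In particular, $\Gamma$ vanishes at $0$ and at every $D(m)$.

2.1. LEMMA. *Almost surely, $D(m)\to0$ as $m\to\infty$. For each fixed $m\ge0$, we have $\sigma(m)=D(m)$, and hence $\Gamma(\sigma(m))=0$, almost surely.*

**3. The cost of stopping and of delay.** Suppose that the project is charged at the rate $\alpha\underline M$ while it runs. The first result computes the expected net loss when it is stopped.

3.1. PROPOSITION. *We have $E\int_0^\infty e^{-\alpha u}\underline M(u)\,du<\infty$. For every $\mathbf G$-stopping time $\rho$,*
$$
E_0\int_0^\rho e^{-\alpha u}\big(h(u)-\alpha\underline M(u)\big)\,du=-E_0\big[e^{-\alpha\rho}\Gamma(\rho)\big]. \tag{3.1}
$$

Call a process $S$ a *clock* if $S(0)=0$, both $S(t)$ and $t-S(t)$ increase, and each $S(t)$ is a $\mathbf G$-stopping time. Running the project on a clock amounts to averaging over stopping times, which gives the second result.

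3.2. PROPOSITION. *For every clock $S$,*
$$
E_0\int_0^\infty e^{-\alpha t}(h-\alpha\underline M)(S(t))\,dS(t)=-E_0\int_0^\infty\alpha e^{-\alpha t}\,\Gamma(S(t))\,d(t-S(t)). \tag{3.2}
$$

**4. Allocation strategies and a pathwise bound.** Take $d$ projects $(\mathbf F_i,h_i)$ as in Section 2. From now on, *the filtrations $\mathbf F_i$ are independent*. A subscript $i$ marks the objects attached to project $i$. Vectors are compared coordinatewise, and $\mathscr F(r):=\bigvee_i\mathscr F_i(r_i)$ for $r\in[0,\infty)^d$.

The problem in [EK] starts from an arbitrary point $s\in[0,\infty)^d$. Replacing $\mathscr F_i(u)$, $h_i(u)$ and $T$ by $\mathscr F_i(s_i+u)$, $h_i(s_i+u)$ and $T-s$ moves that point to the origin. Since we allow nontrivial initial $\sigma$-fields, nothing is lost by taking $s=0$. We do so, and let $E_0:=E[\,\cdot\mid\mathscr F(0)]$.

4.1. DEFINITION. A *strategy* is an increasing process $T=(T_1,\dots,T_d)$ such that, for all $t$ and $r$,
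$$
T(0)=0,\qquad \sum_iT_i(t)=t,\qquad \{T(t)\le r\}\in\mathscr F(r).
$$
A *policy* is a strategy together with a retirement time $\tau\in[0,\infty]$ such that $\{\tau\le t,\ T(t)\le r\}\in\mathscr F(r)$ for all $t$ and $r$.

Each $T_i$ is Lipschitz continuous. With retirement reward $K\ge0$, a policy earns
$$
R(T,\tau;K):=\sum_i\int_0^\tau e^{-\alpha t}h_i(T_i(t))\,dT_i(t)+Ke^{-\alpha\tau}, \tag{4.1}
$$
and the value of the problem is
$$
\Phi(K):=\operatorname*{ess\,sup}_{(T,\tau)}E_0R(T,\tau;K). \tag{4.2}
$$
Without retirement the reward is $R(T):=R(T,\infty;0)$. A strategy is *optimal* if it attains $\Phi:=\operatorname{ess\,sup}_TE_0R(T)$.

4.2. DEFINITION. A strategy is of *index type* (Definition 7.1 of [EK]) if, almost surely and for each $i$,
$$
\underline M_i(T_i(t))=\max_j\underline M_j(T_j(t))\qquad\text{for }dT_i\text{-almost every }t. \tag{4.3}
$$
It *pauses only at minima* if, almost surely and for each $i$,
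$$
M_i(T_i(t))=\underline M_i(T_i(t))\qquad\text{for }d(t-T_i(t))\text{-almost every }t. \tag{4.4}
$$

Write $\sigma(m):=(\sigma_1(m),\dots,\sigma_d(m))$ and $\hat\tau(m):=\sum_i\sigma_i(m)$.

4.3. LEMMA. *A strategy $T$ is of index type if and only if, almost surely,*
$$
\sum_i\big(T_i(t)\wedge\sigma_i(m)\big)=t\wedge\hat\tau(m)\qquad\text{for all }t,m\ge0. \tag{4.5}
$$
*In that case, for each $K\ge0$, the pair $(T,\hat\tau(K))$ is a policy and $T(t\wedge\hat\tau(K))=T(t)\wedge\sigma(K)$.*

Let $\underline R$ be the reward (4.1) with each $h_i$ replaced by $\alpha\underline M_i$, and set
$$
B(K):=K+\int_K^\infty\big(1-e^{-\alpha\hat\tau(m)}\big)\,dm.
$$

4.4. LEMMA. *The variable $B(K)$ is integrable, and $\underline R(T,\tau;K)\le B(K)$ almost surely for every policy. Equality holds if $T$ is of index type and $\tau=\hat\tau(K)$. For $K=0$ and $\tau=\infty$, equality holds almost surely if and only if $T$ is of index type.*

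**5. The priority strategy.** To see that (4.3) and (4.4) can be met together, we use the strategy from the proof of Proposition 7.3 in [EK]. Put $\sigma_i(0-):=\infty$ and
$$
\mathbf M(t):=\inf\{m\ge0:\hat\tau(m)\le t\}.
$$
For $t>0$, the level $m=\mathbf M(t)$ is finite by Lemma 2.1, and $\hat\tau(m)\le t\le\hat\tau(m-)$. Start from the point $\sigma(m)$ and raise its coordinates in the order $1,\dots,d$, the $i$th as far as $\sigma_i(m-)$, stopping when their sum reaches $t$. Call the resulting point $I(t)$, and let $I(0):=0$.

We say that there are *no ties* if, almost surely, each $m\ge0$ satisfies $\sigma_i(m)<\sigma_i(m-)$ for at most one $i$. Equivalently, no two lower envelopes have flat stretches at the same level.

5.1. PROPOSITION. *The process $I$ is a strategy of index type that pauses only at minima. If there are no ties, it is the only strategy of index type.*

**6. Optimality and the value.** The preceding results combine into the index theorem.

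6.1. THEOREM. *Let the filtrations $\mathbf F_i$ be independent and satisfy the usual conditions. Let each $h_i\ge0$ be $\mathbf F_i$-progressively measurable, with $E\int_0^\infty e^{-\alpha u}h_i(u)\,du<\infty$.*

(i) *A strategy is optimal if and only if it is of index type and pauses only at minima. In particular, $I$ is optimal.*

(ii) *For every such strategy $T$ and every $K\ge0$, the policy $(T,\hat\tau(K))$ attains the supremum in* (4.2).

(iii) *We have $\Phi=\Phi(0)$, and for every $K\ge0$,*
$$
\Phi(K)=K+E_0\int_K^\infty\big(1-e^{-\alpha\hat\tau(m)}\big)\,dm=E_0\int_0^\infty\alpha e^{-\alpha t}\big(K\vee\mathbf M(t)\big)\,dt. \tag{6.1}
$$

6.2. COROLLARY. *Under the same assumptions, suppose that there are no ties, or that every index process $M_i$ is decreasing. Then Theorem 8.1 of* [EK] *holds as printed: every strategy $T$ of index type is optimal, and $(T,\hat\tau(K))$ attains* (4.2) *for every $K\ge0$.*

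6.3. REMARK. Whether or not there are ties, the proof shows that a strategy of index type falls short of the value by exactly
$$
\Phi-E_0R(T)=\sum_iE_0\int_0^\infty\alpha e^{-\alpha t}\,\Gamma_i(T_i(t))\,d(t-T_i(t)). \tag{6.2}
$$

**7. On ties in a special case.** Take $d=2$, $\alpha=1$, trivial filtrations and $h_1(u)=h_2(u)=u$. All the assumptions of [EK] hold. Since the rewards increase, it is best either to stop a project at once or never to stop it, so $V_i(u;m)=m\vee(u+1)$. Therefore
$$
M_i(u)=u+1,\qquad \underline M_i(u)=1,\qquad \Gamma_i(u)=u.
$$
The two envelopes are equal and constant, so *every* strategy is of index type. However, $T(t)=(t,0)$ earns $1$, while $T(t)=(t/2,t/2)$ earns $1/2$. The difference agrees with (6.2).

The example also locates the gap in [EK]. Their formula (A.15) asserts that $\Gamma_i(T_i(t))=0$ wherever $T_i$ increases, and this fails here even for the optimal strategy $(t,0)$. What optimality requires is that $\Gamma_i(T_i(t))$ vanish where $t-T_i(t)$ increases. A remark following their proof of Proposition 7.3 asserts that independence excludes ties. Independent processes can, however, jump at a common deterministic level, as $\sigma_1$ and $\sigma_2$ do here at $m=1$.

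## APPENDIX

**Proofs.**

PROOF OF LEMMA 2.1. By (2.3),
$$
0\le E\varphi(0;m)=E\int_0^{D(m)}e^{-\alpha u}(h(u)-\alpha m)\,du.
$$
Thus $mE[1-e^{-\alpha D(m)}]$ is bounded in $m$, and $D(m)\downarrow0$. For $m'>m$, (2.3) and (2.1) give
$$
E\int_{D(m')}^{D(m)}e^{-\alpha u}(h(u)-\alpha m)\,du=E\varphi(D(m');m)\le m'-m.
$$
As $m'\downarrow m$, the left side tends to $E\varphi(\sigma(m);m)$, by dominated convergence and (2.3). Hence $\varphi(\sigma(m);m)=0$, so $D(m)\le\sigma(m)$ almost surely. The reverse inequality always holds. □

PROOF OF PROPOSITION 3.1. Fix $\varepsilon>0$. Let $\nu_0:=\infty$ and $\nu_k:=D(k\varepsilon)$ for $k\ge1$, so that $\varphi(\nu_k;k\varepsilon)=0$ for all $k\ge0$. Since $\nu_k\downarrow0$, the intervals $[\nu_{k+1},\nu_k)$ partition $[0,\infty)$, except possibly for the point $0$, where $\Gamma$ vanishes. On the $k$th interval, $k\varepsilon\le\underline M\le(k+1)\varepsilon$.

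Put $J_k:=\varphi(\nu_{k+1};k\varepsilon)\ge0$. Apply (2.3) between $\nu_{k+1}$ and $\nu_k$, as an equality for $m=k\varepsilon$ and as an inequality for $m=(k+1)\varepsilon$:
$$
0\le E_0J_k=E_0\int_{\nu_{k+1}}^{\nu_k}e^{-\alpha u}(h(u)-\alpha k\varepsilon)\,du\le\varepsilon\,E_0\int_{\nu_{k+1}}^{\nu_k}\alpha e^{-\alpha u}\,du. \tag{A.1}
$$
Sum over $k$. The lower bound gives $E\int_0^\infty\alpha e^{-\alpha u}\underline M\,du\le\varepsilon+E\int_0^\infty e^{-\alpha u}h\,du<\infty$, and the upper bound gives $\sum_kE_0J_k\le\varepsilon$.

Next apply the equality in (2.3), with $m=k\varepsilon$, between $\rho\wedge\nu_{k+1}$ and $\rho\wedge\nu_k$:
$$
E_0\int_{\rho\wedge\nu_{k+1}}^{\rho\wedge\nu_k}e^{-\alpha u}(h(u)-\alpha k\varepsilon)\,du
=E_0\big[J_k1_{\{\nu_{k+1}\le\rho\}}\big]-E_0\big[\varphi(\rho;k\varepsilon)1_{\{\nu_{k+1}\le\rho<\nu_k\}}\big]. \tag{A.2}
$$
Sum over $k$ again. The left sides add up to within $\varepsilon$ of the left side of (3.1). The first terms on the right add up to at most $\varepsilon$. By (2.1), the subtracted terms add up to within $\varepsilon$ of $E_0[e^{-\alpha\rho}\Gamma(\rho)]$. So the two sides of (3.1) differ by at most $3\varepsilon$, and $\varepsilon$ is arbitrary. □

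PROOF OF PROPOSITION 3.2. Let $W(t):=t-S(t)$ be the accumulated delay. For $w\ge0$, put
$$
\theta(w):=\inf\{t:W(t)>w\},\qquad \rho(w):=\theta(w)-w.
$$
Since $W$ is continuous, $\rho(w)=S(\theta(w))$, both sides being infinite when $\theta(w)=\infty$. Moreover $\{\rho(w)<u\}=\{S(u+w)<u\}\in\mathscr G(u)$, so $\rho(w)$ is a stopping time.

Write $f:=h-\alpha\underline M$, and note that $e^{-\alpha t}=e^{-\alpha S(t)}\int_0^\infty\alpha e^{-\alpha w}1_{\{t\le\theta(w)\}}\,dw$. Fubini's theorem and the substitution $u=S(t)$ give
$$
\int_0^\infty e^{-\alpha t}f(S(t))\,dS(t)=\int_0^\infty\alpha e^{-\alpha w}\Big[\int_0^{\rho(w)}e^{-\alpha u}f(u)\,du\Big]dw.
$$
The substitution $w=W(t)$ gives
$$
\int_0^\infty\alpha e^{-\alpha t}\,\Gamma(S(t))\,dW(t)=\int_0^\infty\alpha e^{-\alpha w}\Big[e^{-\alpha\rho(w)}\Gamma(\rho(w))\Big]dw.
$$
By (3.1), the two brackets have opposite conditional expectations for each $w$. The first is dominated by the integrable variable $\int_0^\infty e^{-\alpha u}|f|\,du$ and the second is nonnegative, so Fubini's theorem yields (3.2). □

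PROOF OF LEMMA 4.3. For given $t$ and $m$, the identity (4.5) says that $T(t)$ and $\sigma(m)$ are *comparable*, that is, $T(t)\le\sigma(m)$ or $T(t)\ge\sigma(m)$.

By (2.4), the set of times at which the equality in (4.3) fails is the union, over $j$ and $m$, of the sets
$$
\{t:\ T_i(t)\ge\sigma_i(m),\ T_j(t)<\sigma_j(m)\},
$$
and rational $m$ suffice. Since $T$ is continuous and increasing, $dT_i$ charges such a set if and only if some $t$ satisfies $T_i(t)>\sigma_i(m)$ and $T_j(t)<\sigma_j(m)$. This occurs for some $i,j,m$ exactly when comparability fails, which proves the equivalence.

Under (4.5), comparing sums of coordinates shows that $T(t)\le\sigma(K)$ for $t\le\hat\tau(K)$ and $T(t)\ge\sigma(K)$ for $t\ge\hat\tau(K)$. Hence $T(t\wedge\hat\tau(K))=T(t)\wedge\sigma(K)$, and
$$
\{\hat\tau(K)\le t,\ T(t)\le r\}=\{T(t)\le r,\ \underline M_i(T_i(t))\le K\text{ for all }i\}.
$$
This event lies in $\mathscr F(r)$, because $T(t)$ is $\mathscr F(r)$-measurable on $\{T(t)\le r\}$ and each $\underline M_i$ is progressively measurable. □

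PROOF OF LEMMA 4.4. By (2.4),
$$
B(K)-K\le\sum_i\int_0^\infty\big(1-e^{-\alpha\sigma_i(m)}\big)\,dm=\sum_i\int_0^\infty\alpha e^{-\alpha u}\underline M_i(u)\,du,
$$
which is integrable by Proposition 3.1. With $x:=T(t\wedge\tau)$, (2.4) also gives
$$
A(t):=\sum_i\int_0^{x_i}\big(\underline M_i(u)-K\big)\,du\le\int_K^\infty\sum_i\big(x_i\wedge\sigma_i(m)\big)\,dm\le\int_K^\infty\big(t\wedge\hat\tau(m)\big)\,dm. \tag{A.3}
$$
Here the middle term equals $\sum_i\int_0^{x_i}(\underline M_i-K)^+\,du$. Now
$$
\underline R(T,\tau;K)-K=\int_0^\infty\alpha e^{-\alpha t}\,dA(t)=\int_0^\infty\alpha^2e^{-\alpha t}A(t)\,dt,
$$
and $\int_0^\infty\alpha^2e^{-\alpha t}(t\wedge c)\,dt=1-e^{-\alpha c}$. Integrating (A.3) therefore gives $\underline R\le B(K)$.

If $T$ is of index type and $\tau=\hat\tau(K)$, then $x=T(t)\wedge\sigma(K)$, and both inequalities in (A.3) are equalities by Lemma 4.3.

If $K=0$ and $\tau=\infty$, the first inequality is always an equality. So $\underline R=B(0)$ if and only if the identity in (4.5) holds for almost every $(t,m)$. By continuity in $t$ and right-continuity in $m$, it then holds for all $(t,m)$. □

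PROOF OF PROPOSITION 5.1. The process $I$ increases by construction while $\mathbf M$ is constant. If $m=\mathbf M(t)>\mathbf M(t')=m'$, then $I(t)\le\sigma(m-)\le\sigma(m')\le I(t')$. Thus $I$ is increasing.

*Index type and uniqueness.* Fix $t>0$ and $m=\mathbf M(t)$. In the simplex $\{x\ge0:\sum_ix_i=t\}$, the points comparable with every $\sigma(m')$ form the set
$$
C(t)=\Big\{x:\ \sum_ix_i=t,\ \sigma(m)\le x\le\sigma(m-)\Big\}.
$$
Since $I(t)\in C(t)$, the process $I$ satisfies (4.5). If there are no ties, $C(t)$ is a single point, and uniqueness follows from Lemma 4.3.

*Adaptedness.* By the computation (A.3) with $K=0$, the set $C(t)$ consists of the maximizers on the simplex of the concave function $x\mapsto\sum_i\int_0^{x_i}\underline M_i(u)\,du$. The point $I(t)$ is the lexicographically largest maximizer. This is a local property: if $y$ beats $x$, by a larger value or by an equal value and lexicographic order, then by concavity so does every point of the segment $(x,y]$.

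For $r$ with positive coordinates, construct $I^r(t)$ in the same way from the stopped envelopes $\underline M_i(\cdot\wedge r_i)$ and their inverses. It is $\mathscr F(r)$-measurable. The two concave functions agree on $\{x\le r\}$, so locality gives
$$
\{I_i(t)<r_i\text{ for all }i\}=\{I^r_i(t)<r_i\text{ for all }i\}\in\mathscr F(r).
$$
By right-continuity of $\mathscr F(\cdot)$, we get $\{I(t)\le r\}\in\mathscr F(r)$ for every $r$.

*Pauses.* Fix $i$. Almost surely, the following hold for all $m$.

(a) $\Gamma_i(\sigma_i(m-))=0$. Indeed, $\Gamma_i$ vanishes at $0$, at $\infty$ and at every $D_i(m')$. It is right-continuous on $(0,\infty)$ by (2.1), and $D_i(m')\downarrow\sigma_i(m-)$ as $m'\uparrow m>0$.

(b) $\Gamma_i(\sigma_i(m))=0$ whenever $\sigma_j(m)<\sigma_j(m-)$ for some $j\ne i$. Indeed, such an $m$ equals $\underline M_j(q)$ for some rational $q>0$. Each of these countably many variables is independent of $\mathscr F_i(\infty)$, so Lemma 2.1 applies to it by Fubini's theorem.

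Now suppose that $\Gamma_i(I_i(t))>0$, and let $m=\mathbf M(t)$. By (a), $I_i(t)<\sigma_i(m-)$. By (b), either $I_i(t)>\sigma_i(m)$ or no other coordinate of $\sigma$ jumps at $m$. In both cases $i$ is the coordinate being raised, so $I_i$ grows at unit rate just after $t$. The Lipschitz function $t-I_i(t)$ therefore has right derivative zero at every such $t$, which is (4.4). □

PROOF OF THEOREM 6.1. Let $(T,\tau)$ be any policy, and put
$$
S_i(t):=T_i(t\wedge\tau),\qquad \mathscr G_i(u):=\mathscr F_i(u)\vee\bigvee_{j\ne i}\mathscr F_j(\infty).
$$
Then $S_i$ is a clock for $\mathbf G_i$, because Definition 4.1 gives
$$
\{S_i(t)<u\}=\{T_i(t)<u\}\cup\bigcup_{q\in\mathbb Q_+}\{\tau\le q,\ T_i(q)<u\}\in\mathscr G_i(u).
$$
Adding the identities (3.2) over the projects, we obtain
$$
\begin{aligned}
E_0B(K)-E_0R(T,\tau;K)={}&E_0\big[B(K)-\underline R(T,\tau;K)\big]\\
&+\sum_iE_0\int_0^\infty\alpha e^{-\alpha t}\,\Gamma_i(S_i(t))\,d(t-S_i(t)).
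\end{aligned} \tag{A.4}
$$
Both terms on the right are nonnegative, the first by Lemma 4.4. So no policy has conditional expected reward above $E_0B(K)$.

Suppose that $T$ satisfies (4.3) and (4.4), and take $\tau=\hat\tau(K)$. The first term vanishes by Lemma 4.4. The integrals vanish over $[0,\tau]$ by (4.4). They vanish over $(\tau,\infty)$ by Lemma 2.1, since $S_i=\sigma_i(K)$ there. This proves (ii). Such a strategy exists by Proposition 5.1, so $\Phi(K)=E_0B(K)$. The second expression in (6.1) follows from Fubini's theorem, because $\hat\tau(m)>t$ if and only if $\mathbf M(t)>m$.

Finally, take $K=0$ and $\tau=\infty$ in (A.4). The first term vanishes exactly under (4.3), and the second exactly under (4.4). Both vanish for $I$. Hence $\Phi=E_0B(0)$, and (i), (iii) and (6.2) follow. □

PROOF OF COROLLARY 6.2. If there are no ties, then $T=I$ by Proposition 5.1. If the indices decrease, then $M_i=\underline M_i$ and (4.4) is automatic. Theorem 6.1 applies in both cases. □
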